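\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tN}{\hat t_N}
\newcommand{\MN}{\widehat M_N}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Exact Tail Indices of Complex and Real $M$-estimators of Multivariate Location and Scatter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint $M$-estimators of location and scatter are commonly assessed by comparing their mean squared error with the covariance of their Gaussian limit. Asymptotic normality, however, does not tell whether this error is finite. In this letter, we find the exact order of the tails of the location estimate and of every eigenvalue of the scatter estimate at a fixed sample size, for a class of weights containing those of Student and Huber. Necessary and sufficient conditions for the existence of moments follow. The tail index is not determined by the breakdown point, and it separates the complex estimator from its asymptotically equivalent real counterpart. For Student weights, we also prove convergence of the normalized mean squared error, even when the data have no mean.
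\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} processing of heavy-tailed observations relies on robust estimates of a location vector and a scatter matrix. The $M$-estimators \cite{Mar76,KT91} are a standard choice, and their large-sample theory is well developed for real and complex data \cite{OTKP12,MPFO13,ABP26}. M\'eriaux \emph{et al.} \cite{MREBF19} obtained the limiting law of the complex joint estimator by showing that it agrees, to first order, with a symmetrized real one. They compared this law with the simulated Mean Squared Error (MSE), starting from five observations. This raises three questions. Which moments exist at a given sample size? Do they converge to those of the limit? Do the complex and real estimators have equally many?

The finite-sample tails of location estimators have been studied since \cite{Jur81}, mostly through bounds involving the breakdown point \cite{HJKP90,LR91,Zuo03}. The guiding principle is that, if $n$ outliers are needed for breakdown and the data have tail index $\alpha$, the estimate should have tail index at least $\alpha n$. The contaminations which break multivariate $M$-estimators down are described in \cite{Tyl86,DT05}, without their probabilities. In dimension one, the law of the Cauchy likelihood estimator is explicit for three or four observations \cite{McC93}, and Okamura \cite{Oka25} recently proved a polynomial tail bound and MSE convergence for the Student location estimator with known scale. High-probability error bounds are available for Tyler's estimator \cite{FM20}. To our knowledge, no exact tail index is known for a multivariate $M$-estimator of location and scatter. In this letter, we compute these indices, together with the logarithmic factors, and answer the three questions.

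In the following, $\F$ is $\mathbb{R}$ or $\mathbb{C}$, and $\beta\in\{1,2\}$ is its real dimension. In the real case, unitary means orthogonal. Projectors are orthogonal, and $\Pi^\perp=I-\Pi$. The symbol $\odot$ is the entrywise product, and $\cond(T)$ is the ratio of the extreme eigenvalues of $T$. Coordinates in $\F^{m+1}$ are numbered from $0$ to $m$, with canonical basis $e_0,\ldots,e_m$. Positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. Unless stated otherwise, they may depend on the dimension, the sample size, the weights and the law of the data.

\section{Problem setup}
Let $z_1,\ldots,z_N$, with $N\ge m+2$, be i.i.d. vectors of $\F^m$ with p.d.f. $p$. For some $\alpha>0$, we consider the conditions
\begin{itemize}
\item[(A1)] $p(z)\le C(1+|z|)^{-\beta m-\alpha}$;
\item[(A2)] $p$ is bounded away from zero on bounded sets;
\item[(A3)] $p(z)\ge c(1+|z|)^{-\beta m-\alpha}$.
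\end{itemize}
No symmetry is required. The $t$-distribution with density generator $(d+s)^{-\beta(d+m)/2}$ satisfies all three with $\alpha=\beta d$. Gaussian data satisfy (A2), and (A1) for every $\alpha$.

Let $u$ be positive and continuous on $[0,\infty)$, with a primitive $\rho$ such that
\begin{equation}\label{eq:rho}
B\triangleq\sup_{s\ge0}|\rho(s)-K\log(1+s)|<\infty\qquad\text{for some }K\ge m+1.
\end{equation}
With $\Delta_n=(z_n-t)^HM^{-1}(z_n-t)$, the joint $M$-estimator $(\tN,\MN)$ is any measurable minimizer of
\[
\mathcal{L}(t,M)=\frac1N\sum_{n=1}^N\rho(\Delta_n)+\log\det M .
\]
It solves the system of \cite{MREBF19} with $u_1(s)=u(s^2)$ and $u_2=u$, namely
\begin{equation}\label{eq:sys}
\sum_{n=1}^N u(\Delta_n)(z_n-t)=0,\qquad \frac1N\sum_{n=1}^N u(\Delta_n)(z_n-t)(z_n-t)^H=M .
\end{equation}
Condition \eqref{eq:rho} covers the Huber weights $u(s)=\min(u_0,K/s)$ and the \emph{Student weights} $u(s)=(d+m)/(d+s)$ with $d\ge1$, for which $K=d+m$. In the latter case, rescaling $M$ by $d$ turns $\rho$ into $K\log(1+s)$. Our theorems are unaffected by this rescaling, so we take $B=0$ for Student weights.

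We use the lifting of Kent and Tyler \cite{KT91}. Set $\kappa=K/N$, $\tau=K-m-1\ge0$, $e=e_0$ and
\[
x_n=\begin{pmatrix}1\\ z_n\end{pmatrix},\qquad S=\begin{pmatrix}1&t^H\\ t&M+tt^H\end{pmatrix}.
\]
Then $S$ ranges over the positive definite matrices with $e^HSe=1$, and we have $\det S=\det M$ and $x_n^HS^{-1}x_n=1+\Delta_n$. For nonzero vectors $Y=(y_1,\ldots,y_N)$, a unit vector $a$ and a positive definite $T$, define
\[
\Phi(T;Y,a)=\kappa\sum_{n=1}^N\log\frac{y_n^HT^{-1}y_n}{|y_n|^2}+\log\det T+\tau\log(a^HTa).
\]
This function is invariant under rescaling of $T$ or of any $y_n$. With $X=(x_1,\ldots,x_N)$, and for any invertible $G$ such that $|G^He|=1$,
\begin{equation}\label{eq:cocycle}
\Phi(GTG^H;X,e)-\Phi(GG^H;X,e)=\Phi(T;G^{-1}X,G^He).
\end{equation}
Up to a term depending only on the data, $\mathcal{L}(t,M)$ is within $B$ of $\Phi(S;X,e)$. Hence the lift $\widehat S$ of the estimator satisfies
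\begin{equation}\label{eq:nearmin}
\Phi(\widehat S;X,e)\le\Phi(T;X,e)+2B\qquad\text{for all }T .
\end{equation}

\section{Existence and balance of the joint $M$-estimator}
The two lemmas below are quantitative forms of the subspace conditions of \cite{KT91}. We call $(Y,a)$ \emph{stable} if every subspace $V\subset\F^{m+1}$ of codimension $k\in\{1,\ldots,m\}$ satisfies
\begin{equation}\label{eq:stable}
\kappa\,\#\{n:y_n\notin V\}>k+\tau\one\{a\perp V\}.
\end{equation}

\begin{lemma}\label{lem:coercive}
If $(Y^\circ,a)$ is stable, then $\Phi(T;Y,a)\ge c\log\cond(T)-C$ for all $T$ and all $Y$ in a neighborhood of $Y^\circ$.
\end{lemma}
\begin{proof}
Normalize $|y_n|=1$. Since the set of projectors is compact, there are $\delta\in(0,1)$ and $c>0$ such that
\[
\kappa\,\#\{n:|\Pi y_n|>\delta\}\ge k+\tau\one\{|\Pi^\perp a|\le\delta\}+c
\]
for all $Y$ near $Y^\circ$ and all $\Pi$ of rank $k\in\{1,\ldots,m\}$. Let $T$ have eigenvalues $\nu_0\le\cdots\le\nu_m=1$. Put $\ell_k=\log(\nu_k/\nu_{k-1})$, and let $P_k$ project on the first $k$ eigenvectors. Then $\log\det T=-\sum_k k\ell_k$ and
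\[
\log\frac{y_n^HT^{-1}y_n}{\delta^2}\ge\sum_{k=1}^m\ell_k\one\{|P_ky_n|>\delta\},\qquad
\log\frac{a^HTa}{\delta^2}\ge-\sum_{k=1}^m\ell_k\one\{|P_k^\perp a|\le\delta\}.
\]
Summing gives $\Phi\ge c\sum_k\ell_k-C$.
\end{proof}

Almost surely, any $m+1$ of the $x_n$ are linearly independent. A subspace of codimension $k$ then contains at most $m+1-k$ of them, and none if it is orthogonal to $e$. As $K\ge m+1$ and $N\ge m+2$, we have
\begin{equation}\label{eq:gp}
\kappa(N-m-1+k)>k,\qquad \kappa N>k+\tau\qquad(1\le k\le m).
\end{equation}
Thus $(X,e)$ is stable and the estimator exists.

For Student weights, it is the only solution of \eqref{eq:sys}, by the usual geodesic convexity argument \cite{AMR05}. Indeed, for unit $y_n$ and Hermitian $Q$,
\begin{equation}\label{eq:convex}
\partial_s^2\,\Phi(\exp(sQ);Y,a)\big|_{s=0}=\kappa\sum_n v_Q(y_n)+\tau v_Q(a),\qquad v_Q(y)=|Qy|^2-(y^HQy)^2\ge0 .
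\end{equation}
This vanishes only if every $y_n$ is an eigenvector of $Q$, which for vectors in general position forces $Q\propto I$.

\begin{lemma}\label{lem:balance}
Let $\widehat S=GG^H$, $y_n=G^{-1}x_n/|G^{-1}x_n|$ and $a=G^He$. For every $\delta\in(0,1)$ and every projector $\Pi$ of rank $k\in\{1,\ldots,m\}$,
\begin{equation}\label{eq:balance}
\kappa\,\#\{n:|\Pi y_n|>\delta\}\ge k+\tau\one\{|\Pi^\perp a|\le\delta\}-\frac{B+K\log2}{\log(1/\delta)}.
\end{equation}
For Student weights, we also have
\begin{equation}\label{eq:frame}
\kappa\sum_n y_ny_n^H=I+\tau aa^H .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:cocycle} and \eqref{eq:nearmin}, $\Phi(T;Y,a)\ge-2B$ for all $T$. Take $T=\delta^2\Pi+\Pi^\perp$, whose determinant is $\delta^{2k}$. The quantity $y_n^HT^{-1}y_n$ is at most $\delta^{-2}$, and at most $2$ if $|\Pi y_n|\le\delta$. The quantity $a^HTa$ is at most $1$, and at most $2\delta^2$ if $|\Pi^\perp a|\le\delta$. This yields \eqref{eq:balance}. If $B=0$, then $T=I$ is a minimizer, and \eqref{eq:frame} is its first-order condition.
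\end{proof}

\section{Tails of the joint $M$-estimators}
\subsection{Main theorem}
For $k=1,\ldots,m$, define the integers
\[
(n_k,n_k')=\begin{cases}
\big(\lfloor kN/K\rfloor+1,\ \lfloor(k+\tau)N/K\rfloor+1\big)&\text{if }N>K,\\
(k,\ N)&\text{if }N<K,
\end{cases}
\]
and the positive numbers
\begin{equation}\label{eq:indices}
\gamma_k=\alpha n_k+\beta(m-k)(n_k-k),\qquad \eta_k=\beta(m+1-k)(n_k'-k).
\end{equation}
The first formula has a simple reading. It takes $n_k$ outliers to inflate $k$ eigenvalues. The term $\alpha n_k$ accounts for their size, and the other term for their alignment along a common $k$-dimensional subspace.

We call $N$ \emph{admissible} in each of the following cases:
\begin{itemize}
\item $N<K$;
\item $N>K$ and none of $N/K,2N/K,\ldots,mN/K$ is an integer;
\item the weights are Student weights and $N>N_0\triangleq K\Big(m+\dfrac{(m+1)^2+m(\beta m+\alpha)}{\min(\alpha,\beta)}\Big)$.
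\end{itemize}
Every $N$ is thus admissible if $K$ is irrational, and all but finitely many are admissible for Student weights.

\begin{theorem}\label{th:main}
Assume (A1) and let $N$ be admissible. Denote by $\lambda_1\ge\cdots\ge\lambda_m$ the eigenvalues of $\MN$. Let the minima $\gamma_{(j)}=\min_{k\ge j}\gamma_k$ and $\eta_{(j)}=\min_{k\le j}\eta_k$ be attained $r_j$ and $r_j'$ times respectively. The following hold as $R\to\infty$.

(a) Under (A3), for $j=1,\ldots,m$,
\[
\Pb(\lambda_j>R^2)\asymp R^{-\gamma_{(j)}}(\log R)^{r_j-1},\qquad \Pb(|\tN|>R)\asymp R^{-\gamma_{(1)}}(\log R)^{r_1-1}.
\]

(b) Under (A2), for $j=1,\ldots,m$,
\[
\Pb(\lambda_j<R^{-2})\asymp R^{-\eta_{(j)}}(\log R)^{r_j'-1}.
\]

(c) Under (A3), suppose that $\gamma_{(1)}$ is attained only at $k_*$. Conditionally on $\lambda_1>R^2$, the variables $\log(\lambda_j/R^2)$ for $j\le k_*$, and $\log\lambda_j$ for $j>k_*$, are tight.

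The upper bounds in (a) and (b) need neither (A2) nor (A3).
\end{theorem}

\subsection{Proof of Theorem \ref{th:main}}
We split each spectral gap of $\widehat S$ into an explosion factor and an implosion factor. We then bound the joint law of these $2m$ factors, and finally sum over their values.

\subsubsection{Explosion and implosion factors}
Write $\widehat S=WD^2W^H$, with $W$ unitary, $D=\diag(s_0,\ldots,s_m)$ and $s_0\ge\cdots\ge s_m>0$. Put $\xi=W^He$, so that $a=D\xi$ is a unit vector. For $j=0,\ldots,m$, define
\[
b^{(j)}=\big(\min(1,s_i/s_j)\big)_{0\le i\le m},\qquad \omega_j=|b^{(j)}\odot\xi|,\qquad \mu_j=s_j\omega_j .
\]
We have $1/s_0=\omega_0\le\cdots\le\omega_m=1$ and $1=\mu_0\ge\cdots\ge\mu_m=s_m$. Hence the factors
\[
h_k=\omega_k/\omega_{k-1},\qquad f_k=\mu_{k-1}/\mu_k\qquad(1\le k\le m)
\]
are at least $1$, and
\begin{equation}\label{eq:factors}
\omega_j=\prod_{k>j}h_k^{-1},\qquad s_j=\prod_{k>j}h_k\prod_{k\le j}f_k^{-1}.
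\end{equation}
If $\Pi_k$ denotes the projector on the coordinates $0,\ldots,k-1$, then
\begin{equation}\label{eq:af}
|\Pi_k^\perp a|\le\mu_k\le1/f_k .
\end{equation}
The matrix $\MN^{-1}$ is a principal submatrix of $\widehat S^{-1}$. Interlacing and the definition of $\widehat S$ give
\begin{equation}\label{eq:interlace}
s_j^2\le\lambda_j\le s_{j-1}^2,\qquad \prod_{j=1}^m\lambda_j=\prod_{j=0}^m s_j^2,\qquad |\tN|\le s_0 .
\end{equation}
In particular, $\lambda_j\asymp s_{j-1}^2$ for all $j$ when $s_m\asymp1$, and $\lambda_j\asymp s_j^2$ for all $j$ when $s_0\asymp1$.

\subsubsection{Joint law of the factors}
Given deterministic $\bar h_k,\bar f_k\ge1$, define $\bar\omega_j$ and $\bar s_j$ by \eqref{eq:factors}. The constants below do not depend on $\bar h_k,\bar f_k$.

\begin{lemma}\label{lem:upper}
Assume (A1) and let $N$ be admissible. The event $E=\{\bar h_k\le h_k<2\bar h_k,\ \bar f_k\le f_k<2\bar f_k\text{ for all }k\}$ satisfies
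\[
\Pb(E)\le C\prod_{k=1}^m\bar h_k^{-\gamma_k}\bar f_k^{-\eta_k}.
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $N\ne K$. Assume either (i) that (A3) holds and all $\bar f_k=1$, or (ii) that (A2) holds and all $\bar h_k=1$. With probability at least $c\prod_k\bar h_k^{-\gamma_k}\bar f_k^{-\eta_k}$, we have $s_j\asymp\bar s_j$ for all $j$ and, in case (i), also $|\tN|\ge c\bar s_0$.
\end{lemma}
\begin{proof}
See Appendices \ref{app:upper} and \ref{app:lower}.
\end{proof}

\subsubsection{Summation}
Let $c_1,\ldots,c_l>0$ have minimum $c_*$, attained $r$ times, and let $A>1$. Summing geometric series gives
\begin{equation}\label{eq:sum}
\sum_{g\in\{1,A,A^2,\ldots\}^l,\ g_1\cdots g_l>R}\ \prod_{k=1}^l g_k^{-c_k}\asymp R^{-c_*}(\log R)^{r-1}.
\end{equation}
By \eqref{eq:factors} and \eqref{eq:interlace}, the events $\lambda_j>R^2$, $|\tN|>R$ and $\lambda_j<R^{-2}$ imply respectively $\prod_{k\ge j}h_k>R$, $\prod_kh_k>R$ and $\prod_{k\le j}f_k>R$. Lemma \ref{lem:upper} and \eqref{eq:sum} with $A=2$ give the upper bounds.

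For $A$ large enough, the events of Lemma \ref{lem:lower} attached to distinct $\bar h\in\{1,A,\ldots\}^m$ are disjoint. On each of them, $\lambda_j\asymp\prod_{k\ge j}\bar h_k^2$ and $|\tN|\asymp\prod_k\bar h_k$. Thus \eqref{eq:sum} gives the lower bounds in (a). The same argument with $\bar f$, for which $\lambda_j\asymp\prod_{k\le j}\bar f_k^{-2}$, gives those in (b).

For (c), consider the part of $\{\prod_kh_k>R\}$ on which $\prod_kh_k>AR$, or some $f_k>A$, or some $h_k>A$ with $k\ne k_*$. Summing Lemma \ref{lem:upper} first over $\bar h_{k_*}$, we bound its probability by $CA^{-c}R^{-\gamma_{(1)}}$, with $c,C$ independent of $A$. On the remaining part, $s_j\asymp R$ for $j<k_*$ and $s_j\asymp1$ for $j\ge k_*$, with constants depending on $A$. We conclude by \eqref{eq:interlace} and (a).\hfill$\square$

\subsection{Consequences}
\begin{corollary}\label{cor:moments}
Assume (A1), and let $N$ be admissible and $q>0$. Set
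\[
\gamma=\min_{1\le k\le m}\gamma_k,\qquad \eta=\beta\big(N-m+1-\lceil N/K\rceil\big).
\]
Under (A3), $\E|\tN|^q<\infty$ if and only if $q<\gamma$, and $\E\|\MN\|^q<\infty$ if and only if $2q<\gamma$. Under (A2), $\E\|\MN^{-1}\|^q<\infty$ if and only if $2q<\eta$.
\end{corollary}
\begin{proof}
Since $\eta=\eta_m$, we only have to check that $\eta_k\ge\eta_m$. This is clear for $N<K$. For $N>K$, the integer $\eta_k/\beta$ exceeds $\varphi(m+1-k)$, where $\varphi(l)=l\big(N-m-1-l(N/K-1)\big)$. This function is concave, and $\varphi(m)-\varphi(1)=(m-1)N\tau/K\ge0$. Hence $\eta_k/\beta\ge\lfloor\varphi(1)\rfloor+1=\eta_m/\beta$.
\end{proof}

For the sample covariance matrix of Gaussian data, the Wishart law gives the threshold $\beta(N-m)$ in place of $\eta$. As far as inverse moments are concerned, robustness therefore costs exactly $\lceil N/K\rceil-1$ observations, whatever the tails of the data.

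\subsubsection{A transition at $\alpha=\beta$}
We have $\gamma_k=(N/K)\,k(\alpha+\beta(m-k))+O(1)$ as $N\to\infty$. The leading term is strictly concave in $k$, so
\begin{equation}\label{eq:largeN}
\gamma=\frac NK\min\big(\alpha+\beta(m-1),\ \alpha m\big)+O(1).
\end{equation}
For $m\ge2$, this exceeds the index $\alpha n_1\sim\alpha N/K$ suggested by the breakdown point $1/K$ by a term of order $N$. For large admissible $N$, Theorem \ref{th:main}(c) shows that an abnormally large $\MN$ has exactly one large eigenvalue if $\alpha>\beta$, and $m$ comparable ones if $\alpha<\beta$. These regimes correspond to the coplanar and non-coplanar contaminations of \cite{Tyl86}. The theorem tells which of the two random sampling produces.

\subsubsection{Complex versus real estimation}
For complex data, the real estimator used in \cite{MREBF19} acts on the stacked real and imaginary parts, with weights $u(s/2)$. It corresponds to replacing $(\beta,m,K)=(2,m,K)$ by $(1,2m,2K)$. Its symmetrization in \cite[Lemma IV.1]{MREBF19} preserves the trace, hence the tail index. By \eqref{eq:largeN},
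\[
\gamma_{\mathbb{C}}\sim\frac NK\min(\alpha+2m-2,\ \alpha m),\qquad
\gamma_{\mathbb{R}}\sim\frac NK\min\Big(\frac{\alpha+2m-1}2,\ \alpha m\Big).
\]
Although the two estimators share a limiting law, the complex one has strictly more moments for $\alpha>1$ and large admissible $N$. The limiting ratio of the two indices tends to $2$ as $\alpha\to\infty$.

\subsubsection{Tyler's estimator}
Take centered elliptical vectors of $\F^{m+1}$ with no atom at $0$, and divide each by its first coordinate. The resulting $z_n$ satisfy (A1) and (A3) with $\alpha=\beta$. For Student weights with $d=1$, we have $\tau=0$, and $\widehat S$ is Tyler's estimator \cite{Tyl87} of the original sample. Here $\gamma_k=\eta_k+\beta k$ and $1/\lambda_m\le\cond(\widehat S)=\prod_k(h_kf_k)^2$. For admissible $N$, Lemma \ref{lem:upper} and Corollary \ref{cor:moments} show that $\E\cond(\widehat S)^q<\infty$ if and only if $2q<\eta$.

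\begin{remark}
If $N>K$ is not admissible, the lower bounds still hold. By Appendix \ref{app:upper}, so do the upper bounds, once $\lfloor\cdot\rfloor+1$ is replaced by $\lceil\cdot\rceil$ in $n_k$ and $n_k'$. This locates the upper tail index to within $\alpha+\beta(m-1)$. Some exception is unavoidable. Take $\F=\mathbb{R}$, $m=d=1$ and $N=4$, and let $g_1,g_2,g_3$ be the spacings of the ordered sample. Then $\MN=g_1g_2g_3(g_1+g_2+g_3)/(g_1+g_3)^2$ \cite{Fer78}. Under (A2), this gives $\Pb(\MN<R^{-2})\ge cR^{-2}\log R$, whereas the formula in (b) would give $R^{-2}$.
\end{remark}

\section{Convergence of the moments}
Let $\theta=(t,M)$ and $\hat\theta_N=(\tN,\MN)$.

\begin{theorem}\label{th:mse}
Take Student weights and assume (A1) for some $\alpha>0$. Then $\overline{\mathcal{L}}=\E\mathcal{L}$ has a unique minimizer $\theta_e=(t_e,M_e)$, and for every $q>0$,
\[
\limsup_{N\to\infty}N^{q/2}\,\E|\hat\theta_N-\theta_e|^q<\infty .
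\]
\end{theorem}
\begin{proof}
In this proof, the constants do not depend on $N$. Choose $\delta$ so that the last term of \eqref{eq:balance} is at most $1/2$. The counts $N_k$ of Appendix \ref{app:upper} are then at least $N/(2K)$. For large $N$, summing \eqref{eq:master} over the types gives $\Pb(E)\le C^N\prod_k(\bar h_k\bar f_k)^{-cN}$. Since $s_0/s_m=\prod_kh_kf_k$, a dyadic summation yields
\[
\Pb(s_0/s_m>R)\le(CR^{-c})^N\qquad(R\ge1).
\]
Moreover $s_m\le1\le s_0$ and $|\hat\theta_N|\le Cs_0^2$. For a large fixed $R_0$, the event $s_0/s_m>R_0$ thus contributes $O(2^{-N})$ to $\E|\hat\theta_N|^q$. Outside this event, $\hat\theta_N$ lies in a fixed compact convex set $\Theta$ with nonempty interior.

The proof of Lemma \ref{lem:coercive}, with probabilities in place of empirical frequencies, shows that $\overline{\mathcal{L}}$ has a minimizer $\theta_e$. By \eqref{eq:cocycle} and the expectation of \eqref{eq:convex}, it is the only critical point and its Hessian is positive definite. Enlarging $\Theta$ to contain it, we get $\overline{\mathcal{L}}(\theta)-\overline{\mathcal{L}}(\theta_e)\ge c|\theta-\theta_e|^2$ on $\Theta$. As $\mathcal{L}(\hat\theta_N)\le\mathcal{L}(\theta_e)$, it follows that
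\[
|\hat\theta_N-\theta_e|\le C\sup_\Theta|\nabla(\mathcal{L}-\overline{\mathcal{L}})|\qquad\text{when }\hat\theta_N\in\Theta .
\]
We may assume $q>\dim\Theta$. Morrey's inequality bounds the $q$th power of this supremum by $C\int_\Theta\sum_{i=1}^2|\nabla^i(\mathcal{L}-\overline{\mathcal{L}})|^q$. The first two derivatives of $\theta\mapsto\log(x^HS^{-1}x)$ are bounded on $\Theta$, uniformly in $x\neq0$. Each $\nabla^i(\mathcal{L}-\overline{\mathcal{L}})$ is therefore an average of bounded centered i.i.d. terms, and its $q$th moment is $O(N^{-q/2})$.
\end{proof}

By uniform integrability, whenever $\sqrt N(\hat\theta_N-\theta_e)$ converges in law, all its moments converge. In particular, in the setting of \cite[Theorem IV.1]{MREBF19}, which gives a Gaussian limit with covariances $\Sigma_t$ and $\Sigma_M$ for complex elliptical data, Student weights and (A1) yield
\[
N\,\E|\tN-t_e|^2\to\Tr\Sigma_t,\qquad N\,\E\|\MN-M_e\|_F^2\to\Tr\Sigma_M .
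\]

\section{Numerical illustration}
Table \ref{tab} evaluates the indices for the estimator simulated in \cite{MREBF19}, that is, $m=3$ and Student weights with $d=4$, so that $K=7$. Two laws are considered.
\begin{itemize}
\item Case 1: the complex $t$-distribution of \cite{MREBF19}, for which $\alpha=8$.
\item Case 2: the complex Cauchy distribution, for which $\alpha=1$.
\end{itemize}

\begin{table}[h]
\centering
\caption{Exact tail indices, computed from \eqref{eq:indices}}\label{tab}
\begin{tabular}{llrrrrrr}
\hline
&$N$&5&8&10&15&34&100\\ \hline
Case 1&$\gamma_{\mathbb{C}}$&8&20&20&32&56&176\\
&$\alpha n_1$&8&16&16&24&40&120\\
&$\gamma_{\mathbb{R}}$&--&8&8&21&34&99\\ \hline
Case 2&$\gamma_{\mathbb{C}}$&1&4&5&7&15&43\\
&$\alpha n_1$&1&2&2&3&5&15\\ \hline
Both&$\eta$&4&8&12&20&54&166\\ \hline
\end{tabular}
\end{table}

In Case 1, the MSEs of $\tN$ and $\MN$ are finite, but that of $\MN^{-1}$ is infinite at $N=5$. In Case 2, the MSE of $\MN$ is infinite at $N=8$ and finite at $N=10$. The breakdown count alone would not suggest finiteness before $N=28$.

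\section{Conclusion}
In this letter, we obtained the exact order of the finite-sample tails of real and complex joint $M$-estimators, and thereby the exact range of their finite moments. For Student weights, we also justified using the asymptotic covariance to approximate the MSE. Our results do not cover the range $m<K<m+1$, weights with $u_1(s)\ne u_2(s^2)$, or the exact order at non-admissible sample sizes.

\appendices
\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}
\subsection{Probability of a box}
Relative to the uniform law on the lines of $\F^{m+1}$, the line through $x_1$ has a density proportional to $p(z)(1+|z|^2)^{\beta(m+1)/2}$. At a unit vector $x$, this density is at most $C|e^Hx|^{\alpha-\beta}$ under (A1), and at least $c|e^Hx|^{\alpha-\beta}$ under (A3).

For a unitary $W'$ and a vector $b$ with positive entries, let $\mathcal{B}(W',b)$ be the set of $x$ such that $|(W'^Hx)_i|\le b_i|x|$ for all $i$. Put $\xi'=W'^He$. Integrating over the shell $1/2\le|v|\le1$ gives
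\begin{equation}\label{eq:box}
\Pb\big(x_1\in\mathcal{B}(W',b)\big)\le C\int_{|v_i|\le b_i\ \forall i}|\xi'^Hv|^{\alpha-\beta}\,dv\le C\,|b\odot\xi'|^{\alpha-\beta}\prod_{i=0}^mb_i^\beta .
\end{equation}
The last step rescales each $v_i$ by $b_i$, enlarges the domain to a ball and uses rotation invariance. The integral converges because $\alpha>0$. The right-hand side is homogeneous of degree $\beta m+\alpha$ in $b$. Multiplying $b_m$ alone by $\varepsilon\le1$ multiplies it by at most $\varepsilon^{\min(\alpha,\beta)}$.

Define $\bar b^{(j)}$ from $\bar s$ as $b^{(j)}$ was defined from $s$. On $E$, we have $b_i^{(j)}\asymp\bar b_i^{(j)}$, so $|\bar b^{(j)}\odot\xi|/\bar\omega_j\in[1/C_0,C_0]$ with $C_0$ depending only on $m$. Let $\mathcal{W}$ be the set of $W'$ such that $|\bar b^{(j)}\odot\xi'|/\bar\omega_j\in[1/(2C_0),2C_0]$ for all $j$. Since $\bar s_{k-1}/\bar s_k=\bar h_k\bar f_k$, \eqref{eq:box} gives, for $W'\in\mathcal{W}$,
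\begin{equation}\label{eq:pi}
\Pb\big(x_1\in\mathcal{B}(W',C\bar b^{(j)})\big)\le C'\prod_{k>j}\pi_k,\qquad
\pi_k\triangleq\bar h_k^{-\alpha-\beta(m-k)}\bar f_k^{-\beta(m+1-k)}.
\end{equation}
Under the Haar measure, $\xi'$ is uniform on the sphere. On $\mathcal{W}$ we have $|\xi_j'|\le2C_0\bar\omega_j$ for every $j$, whence
\begin{equation}\label{eq:haarW}
\mathrm{Haar}(\mathcal{W})\le C\prod_j\bar\omega_j^\beta=C\prod_k\bar h_k^{-\beta k}.
\end{equation}

\subsection{Averaging over the eigenvectors}
The matrix $W$ depends on the data, so \eqref{eq:pi} cannot be applied to it directly. Fix $\varepsilon\in(0,1]$ and deterministic vectors $b^1,\ldots,b^N$, each satisfying $\varepsilon A\bar b^{(j)}\le b^n\le A\bar b^{(j)}$ for some $j$ and $A>0$ depending on $n$. Let $E'$ be the event that $E$ holds and $x_n\in\mathcal{B}(W,b^n)$ for all $n$. We claim that
\begin{equation}\label{eq:average}
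\Pb(E')\le C\varepsilon^{-(m+1)^2}\prod_k\bar h_k^{\beta k(m-k)}\bar f_k^{\beta k(m+1-k)}\ \sup_{W'\in\mathcal{W}}\prod_n\Pb\big(x_n\in\mathcal{B}(W',2b^n)\big),
\end{equation}
where $C$ depends only on $m$.

Put $w_{il}=\min(\bar s_i/\bar s_l,\bar s_l/\bar s_i)$. Let $\mathcal{U}$ be the set of unitary $U$ with $|(U-I)_{il}|\le\varepsilon w_{il}/(2m+2)$ for all $i,l$. Since $w_{ij}w_{jl}\le w_{il}$, this set contains the exponentials of the skew-Hermitian matrices whose entries are bounded by $c\varepsilon w_{il}$. The exponential is a diffeomorphism near $0$, so
\begin{equation}\label{eq:haarU}
\mathrm{Haar}(\mathcal{U})\ge c\,\varepsilon^{(m+1)^2}\prod_{i<l}w_{il}^\beta=c\,\varepsilon^{(m+1)^2}\prod_k(\bar h_k\bar f_k)^{-\beta k(m+1-k)}.
\end{equation}
We also have $w_{il}\bar b_l^{(j)}\le\bar b_i^{(j)}$. Replacing $W$ by $WU$, with $U\in\mathcal{U}$, therefore has two effects on $E'$. It moves $\bar b^{(j)}\odot\xi$ by at most half its norm, and it moves $(W^Hx_n)_i$ by at most $b_i^n|x_n|/2$. Hence, on $E'$,
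\[
\int_{\mathcal{W}}\prod_n\one\{x_n\in\mathcal{B}(W',2b^n)\}\,dW'\ge\mathrm{Haar}(W\mathcal{U})=\mathrm{Haar}(\mathcal{U}).
\]
Taking expectations and using \eqref{eq:haarW} and \eqref{eq:haarU} proves \eqref{eq:average}.

\subsection{Counting the observations}
Apply Lemma \ref{lem:balance} with $G=WD$, and set $\Pi_{m+1}=I$. The \emph{type} of observation $n$ is the least $j\in\{0,\ldots,m\}$ such that $|\Pi_{j+1}y_n|>\delta$. Let $N_k$ be the number of observations of type less than $k$, that is, with $|\Pi_ky_n|>\delta$.

Let $v=W^Hx_n/|x_n|$, so that $y_n=D^{-1}v/|D^{-1}v|$. If $|\Pi_{j+1}y_n|\ge\delta$, then $|D^{-1}v|\le1/(\delta s_j)$, and
\begin{equation}\label{eq:type}
|v_i|\le\min\Big(1,\frac{s_i|y_{n,i}|}{\delta s_j}\Big)\le\frac{b_i^{(j)}}{\delta}.
\end{equation}
On $E$, an observation of type $j$ thus belongs to $\mathcal{B}(W,C\bar b^{(j)})$. For each of the $(m+1)^N$ assignments of types, \eqref{eq:pi} and \eqref{eq:average} with $\varepsilon=1$ give
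\begin{equation}\label{eq:master}
\Pb(E,\text{ these types})\le C^N\prod_k\bar h_k^{-\alpha N_k-\beta(m-k)(N_k-k)}\,\bar f_k^{-\beta(m+1-k)(N_k-k)},
\end{equation}
where $C$ depends only on $m$, $\delta$, $\alpha$ and the constant in (A1).

Now fix $N$. As the counts are integers, we can take $\delta$ so small that \eqref{eq:balance} holds without its last term, at both thresholds $\delta$ and $2\delta$. With \eqref{eq:af}, we get
\begin{equation}\label{eq:counts}
\kappa N_k\ge k,\qquad\text{and}\qquad\kappa N_k\ge k+\tau\ \text{ if }f_k\ge1/\delta .
\end{equation}
Since $n_k'\ge n_k$, it suffices by \eqref{eq:master} to show that $N_k\ge n_k$, and that $N_k\ge n_k'$ when $f_k\ge1/\delta$.

If $N>K$ and none of $N/K,\ldots,mN/K$ is an integer, this is \eqref{eq:counts}, because $(k+\tau)N/K=N-(m+1-k)N/K$.

Let $N<K$. If $N_k<k$, some unit vector $v$ in the range of $\Pi_k$ is orthogonal to all the $y_n$ of type less than $k$. Then $|v^Hy_n|\le\delta$ for every $n$, which contradicts \eqref{eq:balance} for $\Pi=vv^H$. If $f_k\ge1/\delta$ and $N_k<N$, some $y_n$ has $|\Pi_ky_n|\le\delta$, so $|a^Hy_n|\le2\delta$. Then \eqref{eq:balance} for $\Pi=I-y_ny_n^H$ gives $\kappa(N-1)\ge K-1$, which contradicts $N<K$.

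\subsection{Student weights with $N>N_0$}
Equality may now occur in \eqref{eq:counts}. Let $\varepsilon_k$ be the largest $|\Pi_ky_n|$ among the observations of type at least $k$. Define
\[
\zeta_k=\begin{cases}\varepsilon_k&\text{if }\kappa N_k=k,\\ \max(\varepsilon_k,1/f_k)&\text{if }\kappa N_k=k+\tau>k,\\ 1&\text{otherwise.}\end{cases}
\]
In the first two cases, we call $k$ \emph{critical}. Then $N-N_k\ge N/K>m$, so $\varepsilon_k>0$ almost surely. For critical $k$, taking the trace of \eqref{eq:frame} against $\Pi_k$ and using \eqref{eq:af} gives
\begin{equation}\label{eq:squeeze}
\sum_{\text{type}<k}|\Pi_k^\perp y_n|^2=\frac{\kappa N_k-k-\tau|\Pi_ka|^2}{\kappa}+\sum_{\text{type}\ge k}|\Pi_ky_n|^2\le2N\zeta_k^2 .
\end{equation}
Split $E$ according to the value $\varepsilon\in\{1,1/2,1/4,\ldots\}$ for which $\varepsilon\le\min_k\zeta_k<2\varepsilon$. We modify the boxes in two ways.

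First, for each critical $k$ with $\varepsilon_k\ge\varepsilon$, choose an observation attaining $\varepsilon_k$ and reassign it the type $k-1$. If an observation is chosen several times, use the smallest such $k$. By \eqref{eq:type} with $\varepsilon$ in place of $\delta$, it lies in $\mathcal{B}(W,C\varepsilon^{-1}\bar b^{(k-1)})$, which costs a factor $\varepsilon^{-\beta m-\alpha}$ in \eqref{eq:pi}. The new counts satisfy $N_k\ge n_k$ for all $k$. Suppose that $f_k\ge1/\delta$ and that still $N_k<n_k'$. Then $k$ is critical, no observation was chosen for it, $N_k=n_k'-1$ and $f_k\le1/\varepsilon$. The missing factor $\bar f_k^{-\beta(m+1-k)}$ thus costs at most $\varepsilon^{-\beta m}$. The total cost over all $k$ is at most $\varepsilon^{-m(\beta m+\alpha)}$.

Second, if $\varepsilon<1$, then $\min_k\zeta_k$ is attained at a critical $k$. By \eqref{eq:squeeze}, at least $N/K$ observations satisfy $|y_{n,m}|\le C\varepsilon$, and at least $N/K-m$ of them have kept their type. By \eqref{eq:type}, the last side of their boxes can be multiplied by $\varepsilon$, up to a constant. Each of them gains a factor $\varepsilon^{\min(\alpha,\beta)}$ in \eqref{eq:pi}.

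For given $\varepsilon$, the number of possible systems of boxes is bounded by a constant, and \eqref{eq:average} applies to each. The corresponding part of $E$ has probability at most
\[
C\,\varepsilon^{(N/K-m)\min(\alpha,\beta)-(m+1)^2-m(\beta m+\alpha)}\prod_k\bar h_k^{-\gamma_k}\bar f_k^{-\eta_k}.
\]
The exponent of $\varepsilon$ is positive for $N>N_0$, so the sum over $\varepsilon$ converges.\hfill$\square$

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}
In case (i), move the constant coordinate of the $x_n$ to the last position, so that $e=e_m$, and set $N_k=n_k$. This leaves the $s_j$ unchanged. In case (ii), keep $e=e_0$ and set $N_k=n_k'$. In both cases, put $N_0=0$ and $N_{m+1}=N$, and give the type $j$ to the indices $N_j<n\le N_{j+1}$.

\subsection{A stable configuration}
Let $V_j=\mathrm{span}(e_j,\ldots,e_m)$ and $V_{m+1}=\{0\}$. For $n$ of type $j$, choose $y_n^\circ\in V_j$ with the following two properties, which hold for almost every choice. Its coordinates $j,\ldots,m$ are nonzero. It lies in no subspace spanned by some $V_l$ and some of the other chosen vectors, unless this subspace contains $V_j$. In case (i), we also require $\Re(y_{n,0}^\circ/y_{n,m}^\circ)>0$ for the indices of type $0$.

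We claim that $(Y^\circ,e)$ is stable. Let $V$ have codimension $k\in\{1,\ldots,m\}$, and let $l\ge k$ be the least index such that $V_l\subset V$. The vectors of type less than $l$ which lie in $V$ are linearly independent modulo $V_l$, since otherwise $V$ would contain some $V_j$ with $j<l$. There are thus at most $l-k$ of them, and the number $J$ of vectors outside $V$ satisfies $J\ge N_l-(l-k)$.

Suppose that $N>K$, so that $\kappa<1$. If $l=m+1$, then $\kappa J\ge K-\kappa(m+1-k)>k+\tau$. If $l\le m$, then $\kappa J\ge\kappa N_l-(l-k)$, which exceeds $k$ in case (i) and $k+\tau$ in case (ii). Suppose instead that $N<K$. Then $N_l\ge l$, so $J\ge k$ and $\kappa J>k$.

It remains to treat $e\perp V$ in case (i), and in case (ii) with $N<K$. In these situations no $y_n^\circ$ is orthogonal to $e$. Hence $J=N$, and \eqref{eq:gp} completes the proof of \eqref{eq:stable}.

\subsection{Disjoint events}
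Let $\bar D=\diag(\bar s_0,\ldots,\bar s_m)$ and $G=L\bar D$, where $L$ is lower triangular with unit diagonal and entries of modulus at most $1$. In case (i), the last row of $L$ is taken to be $e_m^T$. In both cases $G^He=e$.

Fix a small $\varepsilon>0$. For $n$ of type $j$, let $\mathcal{V}_n$ be the set of $v\in\F^{m+1}$ such that
\[
\varepsilon/2\le|v_i|\le\varepsilon\quad(i<j),\qquad |\bar s_jv_i/\bar s_i-y_{n,i}^\circ|\le\varepsilon\quad(i\ge j).
\]
Let $E_L$ be the event that each $x_n$ is a multiple of a vector of $L\mathcal{V}_n$. The set $L\mathcal{V}_n$ has volume of order $\prod_{i>j}(\bar s_i/\bar s_j)^\beta$, and its elements $x$ satisfy $|x|\asymp1$. They also satisfy $|e^Hx|\asymp1/\bar s_j$ in case (i), and $|e^Hx|\asymp1$ in case (ii). The density of the line through $x_n$ is therefore at least $c\bar s_j^{\beta-\alpha}$ there in case (i), by (A3), and at least $c$ in case (ii), by (A2). With $\pi_k$ as in \eqref{eq:pi}, we obtain
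\begin{equation}\label{eq:EL}
\Pb(E_L)\ge c\prod_k\pi_k^{N_k}.
\end{equation}

On $E_L$, each $G^{-1}x_n$ has a multiple within $\varepsilon$ of $y_n^\circ$ in every coordinate. Write $\widehat S=GTG^H$. By \eqref{eq:cocycle} and \eqref{eq:nearmin}, $\Phi(T;G^{-1}X,e)\le2B$. Since $e^HTe=1$, Lemma \ref{lem:coercive} gives
\begin{equation}\label{eq:sandwich}
C_1^{-1}GG^H\preceq\widehat S\preceq C_1GG^H,
\end{equation}
where $C_1$ depends neither on $L$, nor on $\bar s$, nor on $\varepsilon$ once it is small enough. As $L$ and $L^{-1}$ are bounded, $s_j\asymp\bar s_j$ for all $j$.

Now let each free entry $L_{il}$, $i>l$, range over the points of modulus at most $1$ of the lattice $2C_1(\bar s_i/\bar s_l)\mathbb{Z}^\beta\subset\F$. The number of matrices so obtained is at least $c\prod_k\bar h_k^{\beta k(m-k)}$ in case (i), and at least $c\prod_k\bar f_k^{\beta k(m+1-k)}$ in case (ii).

The corresponding events are disjoint. Indeed, if $E_L$ and $E_{L'}$ both occur, \eqref{eq:sandwich} gives $\|\bar D^{-1}L^{-1}L'\bar D\|\le C_1$. If $L\ne L'$, pick a differing entry $(i,l)$ with $i-l$ minimal. Then $(L^{-1}L')_{il}=L'_{il}-L_{il}$, so the $(i,l)$ entry of $\bar D^{-1}L^{-1}L'\bar D$ has modulus at least $2C_1$, a contradiction. Summing \eqref{eq:EL} over $L$ gives the probability $c\prod_k\bar h_k^{-\gamma_k}\bar f_k^{-\eta_k}$.

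\subsection{The location estimate}
In case (i), the vector $G^{-1}x_n$ has last coordinate $1$. On $E_L$, it is therefore within $O(\varepsilon)$ of $y_n^\circ/y_{n,m}^\circ$. By \eqref{eq:sandwich}, the distances $\Delta_n=x_n^H\widehat S^{-1}x_n-1$ are bounded, so the weights $u(\Delta_n)$ lie between two positive constants independent of $\varepsilon$.

The first coordinate of $z_n/\bar s_0$ is that of $G^{-1}x_n$. Its real part is at least $c$ for the $n_1\ge1$ indices of type $0$, and it is $O(\varepsilon)$ for the others. By \eqref{eq:sys}, $\tN$ is the mean of the $z_n$ with the weights $u(\Delta_n)$. For $\varepsilon$ small enough, this gives $|\tN|\ge c\bar s_0$.\hfill$\square$

\end{document}
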